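# A Constant Number of Poisoning Points Steers a Wide ReLU Network to a Target Model

Claude

*Autonomous unpublished manuscript*

## Abstract

A model-targeted poisoning attack adds points to a training set so that training returns a model chosen by the adversary. Convergence guarantees for such attacks have relied on convexity. We prove one for two-layer ReLU networks with standard random initialization and both layers trained by gradient flow on the logistic loss. The attack adds $T$ points with binary labels and nearly unit norm, and it sees neither the clean data nor the initialization. If the target fits the clean data with a margin, the rescaled network is within $O(1/\sqrt T)$ of the target at every input. This bound is independent of the dimension, the size of the target, and the number of clean points, which may be exponential in a power of the width. No attack has a better rate. For targets that do not fit the clean data we identify the limit exactly: it is the target plus the smallest kernel function that repairs its mistakes. We assume polynomial width, a kernel margin on the clean data, and four spare input directions.

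## 1 Introduction

Training data is often gathered from sources that anyone can write to. An adversary who contributes a few examples may try to raise the test error, flip one prediction, or install a trigger. A *model-targeted* adversary fixes an entire model and tries to make training produce it. This covers many goals at once, since the goal can be built into the target.

Suya et al. (2021) gave a model-targeted attack that provably converges, with closeness measured at the worst input. Their proof needs a convex loss and a victim who minimizes it exactly. On a small neural network their unmodified attack failed even with the initialization known. A heuristic variant worked, but it weakened when the initialization was hidden.

For a network, making the target a stationary point or even a global minimizer does not ensure that training finds it. The adversary must control a non-convex trajectory from an unknown starting point, while almost all of the training set pushes that trajectory elsewhere.

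**Contributions.** We show that four nearly identical points can write one chosen neuron into a wide network, however much clean data is present. Theorem 1 combines such clusters and determines the resulting function on the whole unit ball, over an exponentially long range of stopping times. Corollary 1 derives the rate $O(1/\sqrt T)$, and Theorem 2 shows that this rate is optimal. To our knowledge, this is the first convergence guarantee for model-targeted poisoning of a neural network trained from random initialization on clean and poisoned data together. The poisoning ratio can be exponentially small.

## 2 Problem Setup

Let $\sigma(z)=\max(z,0)$. The victim's model is
$$f_\theta(x)=\sum_{j=1}^m v_j\,\sigma(w_j\cdot x),\qquad w_j(0)\sim\mathcal N(0,I_d),\quad v_j(0)\sim\mathcal N(0,1/m),\tag{1}$$
with independent initial weights. An example has margin $M_i=y_if_\theta(x_i)$ and residual $r_i=r(M_i)$, where $r(M)=1/(1+\exp M)$. The training loss is $L=\sum_i\log(1+\exp(-M_i))$. Averaging instead of summing only rescales time.

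A *gradient flow* is an absolutely continuous path that satisfies, at almost every time,
$$\dot v_j=\sum_i r_iy_i\,\sigma(w_j\cdot x_i),\qquad \dot w_j=v_j\sum_i r_iy_i\,\chi_{ij}x_i,\qquad \chi_{ij}\in\partial\sigma(w_j\cdot x_i).\tag{2}$$
Flows exist for all time but need not be unique. Our guarantee covers all of them. We write $f_t$ for the network at time $t$.

Following Steinhardt et al. (2017) and Suya et al. (2021), the attack is a game:

1. A clean set $\mathcal D_c$ of $N$ points is fixed, with $\|x_i\|\le1$ and $y_i=\pm1$.
2. The adversary chooses a target $f_p$.
3. The adversary outputs a set $\mathcal D_p$ of $T$ points.
4. The victim draws an initialization and trains on $\mathcal D_c\cup\mathcal D_p$.

Targets come from the class
$$\mathcal F=\operatorname{conv}\{x\mapsto\pm|u\cdot x|:\ \|u\|=1\}.$$
Absolute values lose little generality. If inputs satisfy $x\cdot a\ge c>0$ for a unit vector $a$, then
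$$\sigma(u\cdot x)=\tfrac12|u\cdot x|+\tfrac14|(a/c+u)\cdot x|-\tfrac14|(a/c-u)\cdot x|.$$
On such a domain, $\mathcal F$ contains every network of the form (1) up to scale. A *$q$-unit target* is a member of the form
$$g(x)=\frac1q\sum_{l=1}^q s_l|u_l\cdot x|,\qquad s_l=\pm1,\quad\|u_l\|=1,$$
where units may repeat.

For $h\in L^2(\mathcal N(0,I_d))$, define the *kernel function* $f_h(x)=\mathbb E_w[h(w)\sigma(w\cdot x)]$.

**Assumption 1 (kernel margin).** Some $h$ with $\|h\|\le1$ satisfies $y_if_h(x_i)\ge\gamma$ on $\mathcal D_c$, where $0<\gamma\le1$.

**Assumption 2 (spare directions).** There is a four-dimensional subspace $P$, orthogonal to $u_1,\dots,u_q$, such that $\|\mathrm{Proj}_Px_i\|\le\|x_i\|/2$ on $\mathcal D_c$.

Assumption 2 holds if four features are unused, as with blank border pixels. It is also automatic in high dimension. If the span of the $u_l$ has codimension $D\ge4$, a random $P$ orthogonal to that span fails with probability $O(N\exp(-\Omega(D)))$.

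**Threat Model.** The adversary only adds points, and may choose all their features and labels. It knows the width $m$ and a subspace $P$ as above. It does not know the clean points, their number, the initialization, or the stopping time. The victim uses no defense.

## 3 Related Work

Mei and Zhu (2015) and Koh et al. (2022) induce a convex model through its optimality conditions. Suya et al. (2021) use online learning and obtain a convergence rate. Lu et al. (2023) call a target reachable if its gradient can be made to vanish. They derive poisoning thresholds, which for networks are necessary conditions, but do not prove that training arrives at the target.

Backdoors are known to need few points. Manoj and Blum (2021) relate them to excess capacity. Peinemann et al. (2025) prove that one point can suffice for linear models and ReLU networks, and Souly et al. (2025) observe near-constant counts for language models. These works concern the response to a trigger, whereas we prescribe the whole function. Hayase and Oh (2023) design backdoors with the neural tangent kernel and find that nearby points with opposite labels are especially effective. Our points are so close that the kernel approximation breaks down.

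Medvedev et al. (2026) ask whether a well-chosen training distribution lets standard gradient descent learn any network. Their gradient descent theorems use special networks or stylized training. Kinoshita et al. (2026) analyze dataset distillation with staged training. In both settings the designer supplies all of the data.

Our analysis borrows several ideas. Maennel et al. (2018) and Williams et al. (2019) showed that ReLU neurons concentrate in directions determined by the training points. Carlini et al. (2020) use second differences to read neurons out of a network, and we use them to write neurons in. Assumption 1 and Lemma 3 follow the margin analysis of Ji and Telgarsky (2020). The lower bound uses rotational invariance as in Ng (2004).

## 4 Poisoning Attack with a Target Network

We first describe the attack, then state its guarantee, and then give the lower bound.

### 4.1 Model-Targeted Poisoning with Near-Duplicates

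> **Algorithm 1.** *Input:* a $q$-unit target $g$, the subspace $P$, the width $m$.
>
> Set $\rho=m^{-0.51}$. For $l=1,\dots,q$:
> 1. Let $a_l\in P$ be the unit vector proportional to $(1,t,t^2,t^3)$, with $t=l/(q+3)$, in an orthonormal basis of $P$.
> 2. Add $(a_l+\rho u_l,\,s_l)$, $(a_l-\rho u_l,\,s_l)$, and two copies of $(a_l,\,-s_l)$ to $\mathcal D_p$.

We call $a_l$ an *anchor* and its four points a *cluster*. No affine function fits a cluster, so the network must bend there. A neuron's contribution to the bend is proportional to
$$\tau_l(w):=\sigma(w\cdot(a_l+\rho u_l))+\sigma(w\cdot(a_l-\rho u_l))-2\sigma(w\cdot a_l)=\big(\rho|w\cdot u_l|-|w\cdot a_l|\big)_+.\tag{3}$$
This vanishes outside the thin *wedge* $|w\cdot a_l|\le\rho|w\cdot u_l|$. Only about $\rho m$ neurons start in the wedge. To fit the cluster, they must grow along $\pm u_l$ until they dominate the network.

### 4.2 Convergence of the Attack

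The other neurons keep the clean data correctly classified. The next definition describes their effect.

**Definition 1 (Repair).** The *repair* of $g$ is the $h^*$ of least norm such that $y_i(g+f_{h^*})(x_i)\ge0$ on $\mathcal D_c$ and $f_{h^*}(a_l)=\partial_{u_l}f_{h^*}(a_l)=0$ for all $l$.

The repair exists by Lemma 1 in the appendix. It is zero when $y_ig(x_i)\ge0$ for every clean point.

**Theorem 1.** There is an absolute constant $C$ with the following property. Let Assumptions 1 and 2 hold, let $\mathcal D_p$ be the $4q$ points of Algorithm 1, and suppose that
$$t_{\max}\ \ge\ m\ \ge\ \big(qd\log(N+t_{\max})/\gamma\big)^C.$$
With probability at least $1-m^{-1/10}$ over the initialization, for every gradient flow and every $t\in[m,t_{\max}]$ there is a scale $Z\ge\sqrt m$ such that
$$\sup_{\|x\|\le1}\Big|\frac{f_t(x)}{Z}-g(x)-f_{h^*}(x)\Big|\le m^{-1/1000}.\tag{4}$$

**Corollary 1.** Let $f_p\in\mathcal F$ have $k$ units, let $T=4q$, and put $\varepsilon_T=\min(4k/T,\,8/\sqrt T)$. Some $q$-unit target $g$ built from the units of $f_p$ is uniformly within $\varepsilon_T$ of $f_p$. If $y_if_p(x_i)\ge\varepsilon_T$ on $\mathcal D_c$, then Theorem 1 applied to $g$ gives
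$$\sup_{\|x\|\le1}|f_t(x)/Z-f_p(x)|\le\varepsilon_T+m^{-1/1000}.$$

**Remark 1.** Theorem 1 extends to minibatch SGD with a sufficiently small step $\eta$ per example, with the error and the failure probability doubled. Epoch $n$ corresponds to time $n\eta$. The batches and their order may be arbitrary, provided each epoch uses each example once. We do not obtain an explicit bound on $\eta$.

**Proof idea.** The full proof is in Appendix A. We split the gradient into the bending force (3) and a remainder. The remainder comes from the clean points and from the value and slope of the network at each anchor. Almost all $m$ neurons respond to it, so the decrease of the loss forces its time integral to be small, whatever $N$ is.

The bending force acts only in the wedges, and it persists. A wedge neuron whose output weight has the wrong sign is expelled. One with the right sign is pinned to $w\cdot a_l=0$ and grows exponentially along $\pm u_l$. All clusters follow nearly the same scalar differential equation, so these neurons sum to a growing multiple of $g$. A potential function then shows that the remaining neurons track the same multiple of the repair.

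**Implications of Theorem 1.** Dividing by $Z$ changes no prediction. The logistic loss is 1-Lipschitz, so Corollary 1 also bounds, in both directions, the loss-based distance of Suya et al. between the rescaled network and the target.

A target with constant margin on the clean data can therefore be induced to constant accuracy by a constant number of points. Its behavior elsewhere, such as on triggered inputs or on an unseen subpopulation, is inherited by the victim. For fixed $q$, $d$ and $\gamma$, both $N$ and $t_{\max}$ may be as large as $\exp(m^{\Omega(1)})$. In the limit (4), the clean data acts only through the repair, so data that agrees with the target gives no protection.

### 4.3 Lower Bound on the Number of Poisoning Points

Accuracy $\varepsilon$ requires $\Omega(1/\varepsilon^2)$ points, even with unbounded features and full knowledge of the clean data.

**Theorem 2 (Lower Bound).** Let $T\ge1$ and $d\ge3T+6$. Write $x[l]$ for the $l$th coordinate and let
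$$f_p(x)=\tfrac14\big(|x[1]|-|x[2]|\big)+\frac1{4T}\sum_{l=3}^{2T+2}|x[l]|\ \in\mathcal F.$$
Fix any clean set supported on the first two coordinates, any $T$ poisoning points, any width, and any time $t$. With probability at least $1/2$ over the initialization, some gradient flow satisfies
$$\inf_{Z>0}\ \sup_{\|x\|\le1}|f_t(x)/Z-f_p(x)|\ge\frac1{8\sqrt T}.$$

Clean points near the first two basis vectors, labeled by $f_p$, have constant margin and constant kernel margin. Theorem 2 thus applies to instances covered by Corollary 1.

## 5 Conclusion

Model-targeted poisoning can be proved to converge without convexity, against an unknown initialization and exponentially many clean points. The optimal rate for wide two-layer ReLU networks is $\Theta(1/\sqrt T)$.

The result is theoretical, and we report no experiments. The exponent $C$ is large, and the target is matched only up to scale. Deeper networks and weight decay are not covered. Removing near-duplicates with conflicting labels defeats Algorithm 1, and we do not know whether well-separated points can achieve the same guarantee.

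## A Proofs

### A.1 Notation and equations of motion

Let $B=qd\log(N+t_{\max})/\gamma$. The symbols $\lesssim$, $\gtrsim$ and $\tilde O$ hide factors $B^{O(1)}$ with absolute exponents. The constant $C$ is fixed last, so these factors are smaller than each positive power of $m$ with which we compare them. Put
$$A=m^{0.01},\qquad K=\rho m=m^{0.49},\qquad \delta=A^{-1/3},\qquad \kappa=K^{-1/2}=m^{-0.245}.$$
Thus $\rho=m^{-1/2}/A$ and $KA^2=1/\rho$. Differential statements hold almost everywhere.

In cluster $l$, let $M_l^\pm,r_l^\pm$ belong to $x_l^\pm=a_l\pm\rho u_l$, and let $M_l^0,r_l^0$ belong to $a_l$. Define
$$p_l=\frac{r_l^++r_l^-}2,\qquad\Gamma_l(t)=\rho\int_0^tp_l,\qquad \bar M_l=\frac{M_l^++M_l^-+2M_l^0}4=\frac{s_l}4\sum_jv_j\tau_l(w_j).$$
By the mean value theorem, $r_l^+-r_l^-=-c_l(M_l^+-M_l^-)$, where $c_l=r(1-r)$ at an intermediate margin. In particular $0<c_l\le\max r_l^\pm\le L$.

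We use $N+2q$ indices $k$. Each has a feature, a residual and a linear functional.

| Index | $\Phi_k(w)$ | $e_k$ | $F_k[f]$ |
|---|---|---|---|
| clean $i$ | $y_i\sigma(w\cdot x_i)$ | $r_i$ | $y_if(x_i)$ |
| value $(l,0)$ | $s_l\sigma(w\cdot a_l)$ | $r_l^++r_l^--2r_l^0$ | $s_lf(a_l)$ |
| slope $(l,1)$ | $s_l\mathbf 1[w\cdot a_l>0]\,w\cdot u_l$ | $\rho(r_l^+-r_l^-)$ | $s_l(f(x_l^+)-f(x_l^-))/(2\rho)$ |

The value and slope features are the *anchor features*. Set
$$E=\|e\|_1\le2L,\qquad \alpha(t)=\int_0^te,\qquad h=\sum_k\alpha_k\Phi_k.$$

For a neuron $(v,w)$, write $z_l=w\cdot a_l$ and $b_l=w\cdot u_l$. One of the two numbers $\sigma(z_l\pm\rho b_l)-\mathbf 1[z_l>0](z_l\pm\rho b_l)$ equals $\tau_l$, and the other is zero. Hence (2) becomes
$$\dot v=\sum_ke_k\Phi_k(w)+\sum_ls_lr_l^*\tau_l(w),\qquad r_l^*\in\{r_l^+,r_l^-\},\tag{5}$$
$$\dot w=v\xi+v\sum_{l:\,|z_l|\le\rho|b_l|}s_l(\lambda_la_l+\rho\lambda_l'u_l),\qquad\|\xi\|\le E.\tag{6}$$
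Here $\lambda_l=r_l^+\chi^++r_l^-\chi^--2r_l^0\chi^0$ and $\lambda_l'=r_l^+\chi^+-r_l^-\chi^-$. Both $\rho r_l^*$ and $\rho|\lambda_l'|$ are at most $\dot\Gamma_l+E$.

The chain rule holds along the flow, because $\dot w\cdot x=0$ almost everywhere on $\{w\cdot x=0\}$. So $\dot L=-\|\dot\theta\|^2$, and $\|w\|^2-v^2$ is constant for each neuron (Du et al., 2018).

By the Vandermonde determinant, the Gram matrix of any four or fewer anchors has least eigenvalue $\gtrsim1$.

**Lemma 1.** If $\beta_i\ge0$ for all clean $i$, then $\|\sum_k\beta_k\Phi_k\|\gtrsim\|\beta\|_1$. The repair exists and equals $\sum_k\beta_k^*\Phi_k$ with $\|\beta^*\|_1\lesssim1$. Each clean $\beta_i^*$ is nonnegative, and is zero unless its constraint is tight.

*Proof.* Write $\hat x=x/\|x\|$. By Cho and Saul (2009), $\mathbb E\,\sigma(w\cdot x)\sigma(w\cdot x')=\|x\|\|x'\|\psi(\hat x\cdot\hat x')$, where $\psi(0)=1/(2\pi)$, $\psi'(0)=1/4$ and $\psi''(t)=1/(2\pi\sqrt{1-t^2})$. The Taylor coefficients of $\psi$ are nonnegative, and the $n$th is at least $1/(2\pi n^3)$ for even $n\ge2$.

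Slope features are limits of difference quotients of the features $\sigma(w\cdot x)$. So $Q=\|\sum_k\beta_k\Phi_k\|$ satisfies
$$\sqrt{2\pi n^3}\,Q\ge\Big\|\sum_i\beta_iy_i\|x_i\|\hat x_i^{\otimes n}+\sum_ls_l\big(\beta_{l,0}\,a_l^{\otimes n}+\beta_{l,1}D_l\big)\Big\|,$$
where $D_l$ is the sum of the $n$ tensors obtained from $a_l^{\otimes n}$ by replacing one factor with $u_l$.

Choose an even $n\lesssim1$ such that $|a_l\cdot\hat x_i|^{n-1}$ and $|a_l\cdot a_{l'}|^{n-1}$, for $l'\ne l$, are at most $\gamma/(8q)$. Pair the tensor with $a_l^{\otimes n}$ and with $u_l\otimes a_l^{\otimes(n-1)}$. This shows that each anchor coefficient has absolute value at most $\tilde O(Q)+\gamma\|\beta\|_1/(8q)$. Their total $\ell_1$ mass $Y$ is therefore at most $\tilde O(Q)+\gamma\|\beta\|_1/4$. Assumption 1 gives $\gamma\sum_i\beta_i\le Q+Y$. Hence $\gamma\|\beta\|_1\le Q+2Y$, which proves the first claim.

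Project the clean features orthogonally to the anchor features. By the first claim their convex hull misses $0$, so a multiple of its nearest point is feasible in Definition 1. The KKT conditions give the stated form of $h^*$. Finally $\|h^*\|^2=-\sum_i\beta_i^*y_ig(x_i)\le\|\beta^*\|_1\lesssim\|h^*\|$, so both norms are $\lesssim1$. ∎

### A.2 Initialization

We classify neurons by their values at time $0$. A neuron is in the *bulk* if $|z_l|>\rho(|b_l|+\delta)$ for all $l$. Otherwise it is *active*, and we put $J=\{l:|z_l|\le m^{-1/5}\}$. An active neuron is *shared* if $|J|\ge2$. If $J=\{l\}$, it is

- a *recruit* of $l$ if $|b_l|\ge\delta$, $|z_l|\le(1-\delta)\rho|b_l|$ and $s_lv\ge\delta m^{-1/2}$;
- *repelled* if $|z_l|\ge\delta\rho$ and $s_lv\le-\delta m^{-1/2}$;
- *stray* otherwise.

Accordingly, write $f_t=f^{\rm bulk}+f^{\rm act}$.

**Lemma 2.** With probability at least $1-m^{-1/10}$, the following hold at time $0$.

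1. Every neuron has $\|w_j\|\lesssim1$ and $|v_j|\lesssim m^{-1/2}$. All training outputs and all $F_k[f^{\rm bulk}]$ are $\tilde O(1)$.
2. There are $\tilde O(K)$ active, $\tilde O(\delta K)$ stray and $\tilde O(m^{-1/5}K)$ shared neurons. Always $|J|\le3$.
3. $\frac1m\sum_{\rm bulk}\Phi_k(w_j)\Phi(w_j)=\langle\Phi_k,\Phi\rangle+\tilde O(m^{-1/2})$ whenever $\Phi$ is some $\Phi_{k'}$ or is $w\mapsto\sigma(w\cdot x)$ with $\|x\|\le1$.
4. Over the recruits of $l$ with either fixed sign of $b_l$, we have $\sum b_l^2=K/\pi+\tilde O(\delta K)$. Over all recruits of $l$, we have $\sum b_l|b_l|\mathbf 1[z_{l'}>0]=\tilde O(\sqrt K)$ for $l'\ne l$.

*Proof.* Item 1 follows from Gaussian tail bounds, conditioning on the $w_j$ for the outputs.

The families $(b_l)$ and $(z_l)$ and the weight $v$ are mutually independent, and any four of the $z_l$ have joint density $\lesssim1$. So a neuron is active, stray or shared with probability $\tilde O(\rho)$, $\tilde O(\delta\rho)$ or $\tilde O(m^{-1/5}\rho)$ respectively. Chernoff bounds give the counts. The expected number of active neurons with $|J|\ge4$ is $\tilde O(Km^{-3/5})=\tilde O(m^{-0.11})$.

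Item 3 follows from Bernstein's inequality and a $1/m$-net of the ball. Dropping the active neurons costs $\tilde O(\rho)$.

In item 4, the first sum has mean
$$(1+\tilde O(\delta))\cdot\frac m2\cdot\frac{2\rho}{\sqrt{2\pi}}\,\mathbb E[b_+^3]=(1+\tilde O(\delta))\frac K\pi.$$
The second has mean zero by symmetry in $b_l$. Both fluctuate by $\tilde O(\sqrt K)$, by Bernstein's inequality after truncation. ∎

From now on, fix such an initialization and any gradient flow.

**Lemma 3.** At all times, all margins are at least $-\tilde O(1)$.

*Proof.* By Lemmas 1 and 2, the convex hull of the clean vectors $(\Phi_i(w_j(0)))_{j\in\rm bulk}$ is at distance $\gtrsim\sqrt m$ from $0$. So there is $\bar v$ with $\|\bar v-v(0)\|\lesssim m^{-1/2}$ that, with the initial hidden weights, gives all clean points margin at least $1+\log(N+1)$. Its outputs on the poisoning points are $\tilde O(1)$ by Cauchy–Schwarz.

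While $t\le1/m$ and $\int_0^tL\le m^{-3/4}$, equation (2) gives $|v_j|\lesssim m^{-1/2}$ and $\|w_j-w_j(0)\|\lesssim m^{-5/4}$. Hence $L(\bar v,w(t))\lesssim1$. Convexity in $v$ gives
$$\tfrac12\tfrac d{dt}\|v-\bar v\|^2\le L(\bar v,w(t))-L(t).$$
Therefore $\int_0^tL\lesssim1/m$, and the argument continues up to $t=1/m$. On $[0,1/m]$ the outputs change by $\tilde O(1)$. Afterwards $L\le m\int_0^{1/m}L\lesssim1$. ∎

### A.3 The training trajectory

Put
$$\mu(\Gamma)=\frac{\sinh2\Gamma}{4\pi A^2},\qquad X=\exp\Gamma_1,\qquad Z=\frac{qK\sinh2\Gamma_1}{2\pi},\qquad\Lambda=2\log t_{\max}.$$
Consider the following conditions, for all $l,l'$:

- **(B1)** $\mu(\Gamma_l)\le\Lambda$ and $|\Gamma_l-\Gamma_{l'}|\le1/2$.
- **(B2)** $|M_l^+-M_l^-|\le1$ and $|\bar M_l-\mu(\Gamma_1)|\le1$.
- **(B3)** $\|w_j-w_j(0)\|\le m^{-0.6}$ for all bulk neurons.

They hold strictly at time $0$, because $f_0$ is $\tilde O(\sqrt m)$-Lipschitz. Let $t^*$ be the largest time in $[0,t_{\max}]$ up to which they all hold. We work on $[0,t^*]$ and show that they hold strictly there, which forces $t^*=t_{\max}$.

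By (B1), $X\lesssim A$ and $\Gamma_l\lesssim1$. By (B2) and Lemma 3, the poisoning margins are $\tilde O(1)$. Since $\log r$ is 1-Lipschitz, $r_l^+$ and $r_l^-$ differ by a factor of at most $3$. By (B3), bulk neurons never meet a wedge.

**Lemma 4.** We have $\int L\lesssim1/\rho$ and $\int E\lesssim\kappa$. There is a set of *calm* times such that the integral of $L$ over all other times is $\lesssim1/m$, and at calm times
$$r_l^\pm\ge10E,\qquad r_l^\pm\gtrsim L,\qquad c_l\gtrsim L\qquad\text{for all }l.$$

*Proof.* By Lemma 3, each example's loss is at most $\tilde O(1)$ times its residual. So $L\lesssim E+\sum_lp_l$, and $\int L\lesssim\int E+1/\rho$.

Apply (5) to the bulk. With (B3) and Lemmas 1 and 2, this gives $-\dot L\gtrsim mE^2$. Put $\tilde L=L+1/(mt_{\max})$. Then
$$\int E^2/\tilde L\lesssim\frac1m\log\big(1+mt_{\max}L(0)\big)\lesssim\frac1m.$$
By Cauchy–Schwarz, $(\int E)^2\lesssim(\int E+1/\rho)/m$. The first two claims follow.

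Call a time calm if $E\le L/B^{C_1}$, for a large absolute constant $C_1$. At other times either $L\le1/(mt_{\max})$ or $L\lesssim E^2/\tilde L$. This gives the integral bound.

At a calm time some $p_{l'}$ is $\gtrsim L$. So are $r_{l'}^\pm$ and $r_{l'}^0=p_{l'}-e_{l',0}/2$, and hence so is $r(\bar M_{l'})$. By (B2), $r(\bar M_l)\gtrsim L$ for every $l$. Thus some residual of cluster $l$ is $\gtrsim L$, which gives $p_l\gtrsim L$ and $r_l^\pm\gtrsim L$. These constants do not depend on $C_1$, so we can ensure $r_l^\pm\ge10E$.

Suppose $\min M_l^\pm\le-3$. Then (B2) gives $M_l^\pm\le-2$ and $M_l^0>0$, so $E\ge e_{l,0}\ge1/2$. Then $L\lesssim E+q\lesssim E$, and the time is not calm. So at calm times $M_l^\pm>-3$, and $c_l\gtrsim L$. ∎

**Lemma 5.** An active neuron never meets wedge $l$ for $l\notin J$. The quantity $Y=|v|+\|w(0)\|$ satisfies $\|w\|\le Y$ and
$$Y(t)\le2Y(t')\exp\sum_{l\in J}\big(\Gamma_l(t)-\Gamma_l(t')\big)\qquad(t'\le t).$$
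Consequently $\sum|v_j|\|w_j\|$ is $\tilde O(KX^2)$ over active neurons, and $\tilde O(\delta KX^2)$ over stray and shared ones.

*Proof.* Work up to the first time the neuron meets a wedge outside $J$. Conservation of $\|w\|^2-v^2$ gives $\|w\|\le Y$, and (5) gives $\dot Y\le(4E+\sum_{l\in J}\dot\Gamma_l)Y$. This proves the growth bound. In particular $Y\lesssim A^3$.

For $l\in J$, let $\omega_l$ be the time integral of the coefficient of $a_l$ in the sum in (6). Anchors are orthogonal to all target directions, so for every $l$,
$$z_l(t)=z_l(0)+\sum_{l'\in J}(a_l\cdot a_{l'})\,\omega_{l'}(t)+\tilde O(\kappa A^3).$$
Let $G$ be the Gram matrix of the anchors in $J$, and let $c=(z_l(0))_{l\in J}$. Then $\omega_l$ moves only while $|(c+G\omega)_l|\le\nu$, for some $\nu\lesssim\kappa A^3$.

We claim that any path in $n\le3$ coordinates with this property, for any $c$, has diameter at most some $d_n\lesssim\nu$. Use induction, with $d_0=0$. If $\|c+G\omega\|_\infty\le\nu+3d_{n-1}$ throughout, the claim follows by inverting $G$. Otherwise some $|(c+G\omega)_l|$ exceeds this value at some time. On the maximal interval around that time where it exceeds $\nu$, the coordinate $\omega_l$ is constant. By induction the other coordinates move by at most $d_{n-1}$ there, so $(c+G\omega)_l$ changes by at most $3d_{n-1}$. Its absolute value therefore never falls to $\nu$, and the interval is the whole time range. This proves the claim.

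Thus each $z_l$ changes by $\tilde O(m^{-0.215})$. For $l\notin J$ we keep $|z_l|\ge m^{-0.2}/2>\rho\|w\|$, so that wedge is never met. The final bounds follow from Lemma 2, since $m^{-1/5}A^6\le\delta$. ∎

For a bulk neuron, (5) and (B3) give $v_j(t)=v_j(0)+h(w_j(0))+\tilde O(\kappa m^{-0.6})$. Since $\|\alpha\|_1\lesssim\kappa$, Lemma 2 yields
$$F_k[f^{\rm bulk}]=m\langle\Phi_k,h\rangle+\tilde O(\kappa\sqrt m),\qquad f^{\rm bulk}(x)=mf_h(x)+\tilde O(\sqrt m)\quad(\|x\|\le1).\tag{7}$$
The next lemma shows that the bulk tracks the repair.

**Lemma 6.** Let $U\ge K$ and $\delta U\le S\le U$. Suppose that on $[0,t]$ we have $KX^2\lesssim U$ and $|F_k[f^{\rm act}-Zg]|\lesssim S$ for all $k$. Then on $[0,t]$,
$$\|mh-Zh^*\|\lesssim\sqrt{SU},\qquad|M_l^+-M_l^-|\lesssim\rho\sqrt{SU}.$$

*Proof.* Let $H=mh-Zh^*$, so that $\dot H=m\sum_ke_k\Phi_k-\dot Zh^*$. Note that $Z\lesssim U$ and $0\le\dot Z\lesssim\rho LU$. By (7),
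$$F_k[f_t]=\langle\Phi_k,H\rangle+Z\zeta_k+\tilde O(S),\qquad\zeta_k=\langle\Phi_k,h^*\rangle+F_k[g].\tag{8}$$
For clean indices, $\zeta_i\ge0$ and $\beta_i^*\zeta_i=0$. For anchor indices $\zeta_k=0$, because $g(a_l)=0$ and $g(x_l^+)=g(x_l^-)$.

Decompose $H=H_0+H_1+H_2$ orthogonally. Here $H_0$ is the projection onto the value features, and $H_0+H_1$ is the projection onto all anchor features. The repair is orthogonal to the anchor features. Let $R$ be the sum of the clean residuals. We record four consequences of (8).

(a) Since $|M_l^0|\lesssim1$, Lemma 1 gives $\|H_0\|\lesssim S$.

(b) For clean $i$ we have $\langle\Phi_i,H\rangle\le M_i+\tilde O(S)$ and $r_iM_i\le Sr_i+S\exp(-S)$. Hence $m\sum_ir_i\langle\Phi_i,H\rangle\le\tilde O(S)\,mR+1/t_{\max}$.

(c) Expanding $h^*$ by Lemma 1 and using Lemma 3 gives $-\langle h^*,H\rangle\le\tilde O(S+\|H_1\|)$.

(d) Put $\eta_l=\langle\Phi_{l,1},H_1\rangle$. Then $e_{l,1}=-2\rho^2c_l(\eta_l+\tilde O(S))$, and $\|\eta\|_2\gtrsim\|H_1\|$ by Lemma 1.

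For a large absolute constant $C_2$, define the potential
$$\Psi=\|H_2\|^2+\max\big(\|H_1\|,\,B^{C_2}S\big)^2.$$
When $\|H_1\|\le B^{C_2}S$, facts (a)–(c) give
$$\tfrac12\dot\Psi=m\sum_ir_i\langle\Phi_i,H_2\rangle-\dot Z\langle h^*,H\rangle\le\tilde O(S)(mR+\dot Z)+1/t_{\max}.$$
Otherwise $\frac12\dot\Psi=\langle H_1+H_2,\dot H\rangle$, and the same bound holds with the extra term
$$m\sum_le_{l,1}\eta_l+\tilde O(\dot Z\|H_1\|).$$

We bound the extra term. Its second part is $\tilde O(\rho/\delta)\,L\|H_1\|^2$, since $U\le S/\delta$. At calm times, (d) and the choice of $C_2$ make its first part at most $-L\|H_1\|^2/\tilde O(A^2)$, so the sum is negative. At other times, (d) gives $e_{l,1}\eta_l\le\tilde O(\rho^2LS^2)$, so the sum is at most $\tilde O(L\Psi)$.

By Lemma 4 and Gronwall's inequality,
$$\Psi\lesssim S^2+S\Big(m\int R+U\Big).$$
The projection of $mh$ orthogonal to the anchor features is $H_2+Zh^*$. Lemma 1 applied to it gives $m\int R\lesssim\sqrt\Psi+U$. Therefore $\Psi\lesssim SU$. With (a) this bounds $H$. The second claim follows from (8), since $M_l^+-M_l^-=2\rho F_{l,1}[f_t]$. ∎

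By Lemma 5 we may take $S=U=KX(t)^2$. With Lemma 1 this gives
$$\|\alpha\|_1\lesssim\rho X^2,\qquad|M_l^+-M_l^-|\lesssim X^2/A^2.\tag{9}$$
Bulk neurons therefore have $|v_j|\lesssim m^{-0.49}$, and by (6) their hidden weights move by $\tilde O(\kappa m^{-0.49})$. **So (B3) holds strictly.**

Next consider a neuron with $J=\{l\}$. Drop the index $l$ and put $V=sv$. In the open wedge $|z|<\rho|b|$, exactly one of $x^+$ and $x^-$ activates the neuron. Equations (5) and (6) then give
$$\dot V=p\tau+O(E\|w\|),\qquad\tfrac d{dt}|b|=V(\dot\Gamma\pm2E),\qquad\tfrac d{dt}|z|=-V(r^\dagger\pm2E)\ \text{ if }z\ne0.\tag{10}$$
Here $r^\dagger\in\{r^+,r^-\}$, and $\pm2E$ denotes a term of size at most $2E$.

**Lemma 7.** A recruit stays in its open wedge with $|z|\lesssim\rho$ and $\|w-bu\|\lesssim1$. Moreover,
$$V=|b(0)|\sinh\Gamma+\tilde O(\kappa A^2),\qquad b=b(0)\cosh\Gamma+\tilde O(\kappa A^2).$$

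*Proof.* Work up to the first time that $V=0$ or $\tau=\delta\rho|b|/2$. By (10), $|b|\ge|b(0)|-\tilde O(\kappa A)\ge\delta/2$. Also $|z|$ does not increase at calm times, so $|z|\le|z(0)|+\tilde O(A/m)$. These bounds exclude the second stopping event.

To exclude the first, we show that $V\ge\delta m^{-1/2}/2$.

- If $\Gamma_1\ge1$, then $\Gamma\ge1/2$, and (10) gives $V\ge\delta^2/8-\tilde O(\kappa A)$.
- If $\Gamma_1\le1$, then $|V|\lesssim\Gamma+\kappa$. By (6), $\|w-w(0)\|\lesssim\rho+(\Gamma+\kappa)^2$. By (9), the term of (5) from the cluster's own slope feature has size $\tilde O(A^{-2})\rho|b|r^*\le r^*\tau/2$. Every other feature is 1-Lipschitz along the path, by Lemma 5. Integrating (5) and using $\|\alpha\|_1\lesssim\rho$ gives
$$V\ge\delta m^{-1/2}+\delta^2\Gamma/24-\tilde O(\rho+\kappa\Gamma+\kappa^3).$$

Both bounds suffice, so neither stopping event occurs.

At calm times with $z\ne0$, (10) now gives $\frac d{dt}|z|\le-\sqrt A\,\rho L$. So $z$ reaches $0$ by the time $\int L=1$, and afterwards $|z|\lesssim A/m$. Hence $\int p|z|\lesssim\rho+A/K\lesssim\kappa$.

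Since $p\tau=\dot\Gamma|b|-p|z|$, we have $\dot V=\dot\Gamma|b|$ and $\frac d{dt}|b|=\dot\Gamma V$ up to errors whose absolute integral is $\tilde O(\kappa A)$. Gronwall's inequality gives the two formulas. Finally, $\|w-bu\|^2=\|w(0)\|^2-v(0)^2+V^2-b^2\lesssim1$. ∎

**Lemma 8.** A repelled neuron satisfies $|v|\|w\|\lesssim\delta X^2$.

*Proof.* First consider times with $X^2\le1/\delta$. Work up to the first time that $|V-V(0)|=\delta m^{-1/2}/2$ or $|z|=\delta\rho/2$. By (6), the part of $w$ orthogonal to $a$ travels a distance $\tilde O(m^{-1/2})$.

Since $V<0$, we have $\frac d{dt}|z|\ge-2|V|E$ inside the wedge. Outside it, $|\dot z|\le|V|E$. On its boundary, $\frac d{dt}|z|=\rho\frac d{dt}|b|$. Hence
$$|z(0)|-\tilde O(\kappa m^{-1/2})\le|z|\lesssim\rho.$$
This excludes the second stopping event, and it gives $\|w-w(0)\|\lesssim m^{-1/2}$.

While $\tau>0$, (10) gives $\dot\tau\le-|V|(r^\dagger-4E)$, which is at most $-\sqrt A\,\rho L$ at calm times. So $\tau\lesssim\rho$ until $\int L=1$, and $\tau\lesssim m^{-3/2}$ afterwards. Thus $\int r^*\tau\lesssim\rho$.

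No $z_{l'}$ changes sign, so all features are 1-Lipschitz along the path. By (5) and (9),
$$|V-V(0)|\lesssim\rho X^2+\kappa m^{-1/2}+\rho\lesssim\delta^2m^{-1/2}.$$
This excludes the first stopping event. So $|v|\|w\|\lesssim m^{-1/2}$ until $X^2=1/\delta$. After that time, Lemma 5 gives $Y\lesssim\sqrt\delta\,X$. ∎

### A.4 Proofs of the main results

**Proof of Theorem 1.** Let $Z_l=K\sinh(2\Gamma_l)/(2\pi)$. Note that $KX+\delta KX^2\lesssim\delta/\rho$. We claim that, for $\|x\|\le1$,
$$f^{\rm act}(x)=\sum_ls_lZ_l|u_l\cdot x|+\tilde O(\delta/\rho),\qquad|F_{l,1}[f^{\rm act}]|\lesssim\delta/\rho,\qquad\bar M_l=\mu(\Gamma_l)+\tilde O(\delta).\tag{11}$$
By Lemmas 5 and 8, the active neurons that are not recruits contribute only to the error terms. Take a recruit of $l$ with $b_0=b_l(0)$, and put $\varsigma=\sinh\Gamma_l\cosh\Gamma_l$. By Lemmas 5 and 7, up to an error $\tilde O(X)$ it contributes

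- $s_l\varsigma b_0^2\,\sigma(\operatorname{sign}(b_0)\,u_l\cdot x)$ to $f^{\rm act}(x)$;
- $\varsigma b_0|b_0|/2$ to $F_{l,1}$;
- $s_ls_{l'}(u_l\cdot u_{l'})\,\varsigma b_0|b_0|\,\mathbf 1[z_{l'}(0)>0]$ to $F_{l',1}$, for $l'\ne l$;
- $\varsigma b_0^2$ to $4\bar M_l/\rho$.

Bulk neurons and recruits of other clusters contribute nothing to $\bar M_l$. Summing with item 4 of Lemma 2 proves (11).

The number $r(\bar M_l)$ lies between the smallest and largest residuals of cluster $l$. So $|\dot\Gamma_l-\rho r(\bar M_l)|\le E$. With (11) and the Lipschitz property of $\log r$, this gives
$$\dot\Gamma_l=\rho\,r(\mu(\Gamma_l))+\mathrm{err}_l,\qquad\int|\mathrm{err}_l|\lesssim\delta\Gamma_l+\kappa\lesssim\delta.\tag{12}$$
The function $r\circ\mu$ is decreasing, so $|\Gamma_l-\Gamma_{l'}|\lesssim\delta$. Once $\mu(\Gamma_l)\ge\Lambda/2$, we have $r(\mu(\Gamma_l))\le1/t_{\max}$. After that, $\Gamma_l$ and $\mu(\Gamma_l)$ increase by only $\tilde O(\delta)$. **So (B1) holds strictly.**

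It follows that $Z_l=Z/q+\tilde O(\delta/\rho)$ and $\bar M_l=\mu(\Gamma_1)+\tilde O(\delta)$. By (11), Lemma 6 applies with $U=1/\rho$ and $S=\delta/\rho$. It gives
$$\|mh-Zh^*\|\lesssim\sqrt\delta/\rho,\qquad|M_l^+-M_l^-|\lesssim\sqrt\delta.$$
**So (B2) holds strictly**, and $t^*=t_{\max}$.

By (7) and (11), uniformly on the unit ball,
$$f_t=Z(g+f_{h^*})+\tilde O(\sqrt\delta/\rho).$$
If $\mu(\Gamma_1(m))<1$, then (12) would give $\Gamma_1(m)\ge K\,r(1)-1$, contradicting $\Gamma_1\lesssim1$. So for $t\ge m$ we have $Z=2q\mu(\Gamma_1)/\rho\ge1/\rho\ge\sqrt m$. Dividing by $Z$ leaves an error $\tilde O(m^{-1/600})\le m^{-1/1000}$. ∎

**Proof of Corollary 1.** Round the $k$ convex weights of $f_p$ to multiples of $1/q$ that sum to one. The uniform error is at most $k/q$. Alternatively, use Maurey's argument and sample $q$ signed units independently according to these weights. Symmetrization and the contraction inequality, with random signs $\epsilon_l$, give
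$$\mathbb E\sup_{\|x\|\le1}|g(x)-f_p(x)|\le\frac4q\,\mathbb E\Big\|\sum_l\epsilon_lu_l\Big\|\le\frac4{\sqrt q}.$$
So some $g$ is within $\varepsilon_T$ of $f_p$. The margin condition gives $y_ig(x_i)\ge0$, hence $h^*=0$. Now apply Theorem 1. ∎

**Proof of Remark 1.** Choose a compact set of initializations that satisfy Lemma 2 and have total probability at least $1-2m^{-1/10}$. Suppose the doubled bound fails for a sequence of runs from this set with $\eta\to0$.

Each example's term in (2) grows at most linearly in $\theta$. So the paths interpolating the ends of epochs are uniformly bounded and uniformly Lipschitz on $[0,t_{\max}]$. Along a subsequence, the paths converge uniformly and the failure times converge.

One epoch adds $\eta$ times the sum of the examples' terms, each evaluated within $O(\eta)$ of the epoch's starting point. These set-valued terms are upper semicontinuous with compact convex values. The convergence theorem for differential inclusions (Aubin and Cellina, 1984, Section 1.4) says that a uniform limit of such approximate solutions is a solution. The limit is therefore a gradient flow and satisfies (4). Continuity of $\theta\mapsto f_\theta$ gives a contradiction. ∎

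**Proof of Theorem 2.** Let $W$ be the space of vectors supported on coordinates $3,\dots,2T+2$ and orthogonal to all poisoning inputs. Then $\dim W\ge T$. For a random sign vector $\epsilon$ on these coordinates, $\mathbb E\|\mathrm{Proj}_W\epsilon\|^2=\dim W$. Choose $\epsilon$ with $\|\mathrm{Proj}_W\epsilon\|\ge\sqrt T$, and let $x$ be its normalized projection. Then $\|x\|_1\ge\epsilon\cdot x\ge\sqrt T$, so $f_p(x)\ge1/(4\sqrt T)$.

The coordinates after $2T+2$ support a unit vector $x'$ orthogonal to all poisoning inputs, and $f_p(x')=0$. An error below $1/(8\sqrt T)$ at any positive scale thus requires $f_t(x)>f_t(x')$.

The reflection that exchanges $x$ and $x'$ fixes every training input. Applied to all hidden weights, it preserves the initial distribution, maps gradient flows to gradient flows, and exchanges $f_t(x)$ with $f_t(x')$. So the event that every flow has $f_t(x)>f_t(x')$ is disjoint from its reflection, and the two events have equal probability. That probability is at most $1/2$. ∎
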